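\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\md}{\mathcal{D}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ksep}{\kappa^{\mathrm{sep}}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{How Many Spare Copies Does Fair and Efficient\\ Multi-Type Resource Allocation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{multi-type resource allocation problem} (MTRA), every agent receives one item of each of $p\ge2$ types and strictly ranks the resulting bundles. An sd-efficient and sd-envy-free fractional assignment always exists, but it may be that no such assignment is a lottery over allocations of indivisible items. Two remedies are known: assume that preferences are lexicographic, or keep $p-1$ spare copies of every item.

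We first prove that the former remedy does not extend to additive preferences, for any $p\ge2$. We then improve the latter exponentially and show that the improvement is essentially optimal. Suppose that each item has unit supply, and let $\lambda(p)\sim\ln p/\ln\ln p$ be the largest integer whose factorial is at most $p$. For all large $p$, every fractional assignment is \emph{exactly} a lottery that never uses more than $\lambda(p)+2$ spare copies of an item, and the lottery can be sampled in expected polynomial time. This applies in particular to the multi-type probabilistic serial mechanism. Conversely, for all large $p$, \emph{every} sd-efficient and sd-envy-free mechanism needs $\lambda(p)-2$ spare copies on some profile, and $\lambda(p)-5$ on some profile of separable preferences.

When each item has supply $c=p^{o(1)}$, we determine the optimal number of spare copies up to a factor $1+o(1)$. It is asymptotic to $\sqrt{2c\ln p}$ if also $c/\ln p\to\infty$.
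\end{abstract}

\section{Introduction}

We study lotteries for the \emph{multi-type resource allocation problem} (MTRA)~\cite{MX16}. There are $n$ agents and $p\ge2$ types of indivisible items. Each agent needs a \emph{bundle} with one item of each type, and has a strict preference over bundles. A student may need a topic and a presentation slot. A laboratory may need an instrument in each week of the year, in which case the weeks are the types and $p$ is large.

With a single type, the probabilistic serial (PS) mechanism of Bogomolnaia and Moulin~\cite{BM01} has two virtues. (i) Its fractional output is \emph{sd-efficient} and \emph{sd-envy-free}, that is, efficient and fair with respect to stochastic dominance. (ii) Its output is \emph{decomposable}: by the Birkhoff--von Neumann theorem, some lottery over feasible allocations gives every agent exactly her shares. With several types, the multi-type probabilistic serial (MPS) mechanism keeps (i)~\cite{WSG20,GSW20}, but (ii) is lost.

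\begin{example}\label{eg:intro}
The following assignment is taken from Guo et al.~\cite{GSW20}, who show that it is an output of MPS. The two types are $\{1_F,2_F\}$ and $\{1_B,2_B\}$.
\begin{center}
\begin{tabular}{|c|cccc|}\hline
Agent & $1_F1_B$ & $1_F2_B$ & $2_F1_B$ & $2_F2_B$\\\hline
1 & 0.5 & 0 & 0 & 0.5\\
2 & 0 & 0.5 & 0.5 & 0\\\hline
\end{tabular}
\end{center}
Every item is used once on average. However, each bundle of agent~1 shares an item with each bundle of agent~2, so the assignment is not decomposable. If one spare copy of each item can be borrowed when needed, then two coin tosses realize it.
\end{example}

Guo et al.\ proved that no mechanism has both (i) and (ii) on unrestricted preferences. There are two known ways around this. The first restricts preferences: their LexiPS mechanism has both properties when preferences are lexicographic, and they asked which domains admit good mechanisms. The second relaxes supply, as in Example~\ref{eg:intro}: Nguyen, Peivandi and Vohra~\cite{NPV16} showed that $p-1$ spare copies of each item make any fractional assignment decomposable. Neither is satisfactory. Lexicographic agents never trade one type off against another. And with unit supply, $p-1$ spare copies multiply the stock by $p$. This leads to our question:

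\begin{quote}
\emph{Beyond lexicographic preferences, are spare copies necessary for efficient and fair lotteries, and if so, how many?}
\end{quote}

\paragraph{Our Contributions.}
Spare copies are already necessary for additive preferences. For every $p\ge2$, we give a unit-supply MTRA with $15$ additive agents in which no sd-efficient and sd-envy-free assignment is decomposable (\textbf{Theorem~\ref{thm:additive}}).

Far fewer than $p-1$ are enough when $p$ is large. For integers $c\ge1$ and $k\ge0$, let
\[
F(c,k)=\prod_{t=1}^{k}\Bigl(1+\frac tc\Bigr),\qquad\text{so that } F(1,k)=(k+1)!.
\]
If each item has supply $c$ and $F(c,k)\ge6(k+1)p$, then $k$ spare copies suffice to realize any fractional assignment exactly, in expected polynomial time (\textbf{Theorem~\ref{thm:upper}}). The bound does not depend on the number of agents or items. With unit supply the condition is $k!\ge6p$, so that six spare copies serve $120$ types, where the earlier bound asks for $119$.

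Neither another mechanism nor separability of preferences can reduce this number by much. We construct separable profiles on which \emph{every} sd-efficient and sd-envy-free assignment needs almost as many spare copies (\textbf{Theorem~\ref{thm:lower}}). Together, the bounds determine the worst-case number of spare copies up to an additive constant for unit supply, and up to a factor $1+o(1)$ for supply $c=p^{o(1)}$ (\textbf{Theorem~\ref{thm:main}}). The table summarizes the case of unit supply and large $p$. Here $\lambda(p)\sim\ln p/\ln\ln p$ is the largest integer with $\lambda(p)!\le p$.

\begin{center}
\begin{tabular}{|l|c|cc|}\hline
Preferences & Known to suffice & Necessary (this paper) & Sufficient (this paper)\\\hline
lexicographic & $0$ \cite{GSW20} & -- & --\\
additive & $p-1$ \cite{NPV16} & $1$ & $\lambda(p)+2$\\
separable & $p-1$ \cite{NPV16} & $\lambda(p)-5$ & $\lambda(p)+2$\\
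unrestricted & $p-1$ \cite{NPV16} & $\lambda(p)-2$ & $\lambda(p)+2$\\\hline
\end{tabular}
\end{center}

\paragraph{Related Work and Discussions.}
Our model and axioms are those of~\cite{GSW20,WSG20}, except that we also allow several copies of an item. Budish et al.~\cite{BCKM13} studied the constraint structures under which exact decomposition is always possible. For bundles of size at most $p$, Nguyen, Peivandi and Vohra~\cite{NPV16} introduced a bundled version of PS and obtained the bound $p-1$ by iterative rounding. Nguyen, Teytelboym and Vardi~\cite{NTV25} use the same bound to implement competitive equilibria from random incomes, and they characterize sd-efficiency by prices. Our lower bound uses a one-agent version of that price argument. The bound $p-1$ does not grow with the supply, so it remains better than ours when $p$ is small or supplies are very large.

Kawase, Sumita and Yokoi~\cite{KSY22} proved an impossibility theorem for additive agents under partition constraints. In their model only a ranking of single items is known, dominance compares the probabilities of single items, and those probabilities can always be realized. Theorem~\ref{thm:additive} concerns distributions over bundles and has a different cause. Another line of work measures efficiency only against feasible lotteries, and obtains equal treatment of equals~\cite{AB20} or envy-freeness for given cardinal utilities~\cite{CT21,EEV26}. We measure efficiency against all fractional assignments, as in~\cite{GSW20,NPV16,NTV25}, and our negative results rely on this.

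Overloads of order $\log p/\log\log p$ are familiar from the rounding of column-sparse integer programs by the Lov\'asz local lemma~\cite{LLRS01,Sri06,HS19}, and from frugal coloring~\cite{MR10}. Those rounding methods produce a solution whose distribution matches the fractional one at best approximately. This is not enough here, since an arbitrarily small error can destroy sd-envy-freeness. We obtain exact probabilities by arranging all the outcomes of the lottery at once, with one permutation per agent. The local lemma for permutations goes back to Erd\H{o}s and Spencer~\cite{ES91}. Our algorithm combines the swapping~\cite{HS17} and partial resampling~\cite{HS19} ideas of Harris and Srinivasan, and its analysis is an entropy compression argument in the manner of Moser~\cite{Mos09} and of Achlioptas and Iliopoulos~\cite{AI16}. Lower bounds for rounding exhibit one fractional point that is hard to round. We need preferences that make all efficient and fair points hard, and we know of no earlier bound of this kind that grows with $p$.

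\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:additive} treats additive preferences. Section~\ref{sec:upper} gives the decomposition algorithm, and Section~\ref{sec:lower} the matching lower bounds. Section~\ref{sec:concl} lists what remains open. Three supporting proofs appear in the appendix.

\section{Preliminaries}\label{sec:prelim}

The agents form the set $N=\{1,\dots,n\}$ and the types form the set $[p]=\{1,\dots,p\}$, where $p\ge2$. Type $i$ has a set $D_i$ of items, and these sets are disjoint. Item $o$ has a positive integer \emph{supply} $s_o$, and $\sum_{o\in D_i}s_o=n$ for every $i$. The MTRA has \emph{supply $c$} if $s_o=c$ for all $o$. Supply $1$, or \emph{unit supply}, is the setting of~\cite{GSW20}. The set of bundles is $\md=D_1\times\dots\times D_p$.

Agent $j$ has a strict linear order $\succ_j$ on $\md$. It is \emph{separable} if the items of each type can be ranked so that replacing an item by a higher one always improves a bundle. It is \emph{additive} if items can be given utilities so that bundles are ranked by total utility. It is \emph{lexicographic} if it is separable and the types can be ordered so that two bundles are compared on the first type in which they differ. Lexicographic preferences are additive, and additive preferences are separable.

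A \emph{fractional assignment} is a matrix $P=(P_{j,\vx})$ whose rows $P_j$ are probability distributions on $\md$, such that
\begin{equation}\label{eq:supply}
\sum_{j\in N}\sum_{\vx\ni o}P_{j,\vx}=s_o\qquad\text{for every item }o.
\end{equation}
A \emph{mechanism} selects a fractional assignment for every preference profile. A \emph{discrete assignment} gives one bundle to each agent. We identify it with a $0$--$1$ matrix and do not require it to respect the supplies. It \emph{uses at most $k$ spare copies} if each item $o$ is given to at most $s_o+k$ agents.

\subsection{Desirable Properties}

An \emph{upper contour set} of agent $j$ consists of a bundle and all bundles that she prefers to it. For distributions $a,b$ on $\md$, we write $a\succeq^{sd}_jb$ if $a(U)\ge b(U)$ for every upper contour set $U$ of $j$. Equivalently, $a$ arises from $b$ by moving probability to better bundles. We say that $P'$ \emph{weakly dominates} $P$ if $P'_j\succeq^{sd}_jP_j$ for all $j$.

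\begin{definition}[sd-efficiency and sd-envy-freeness~\cite{BM01,WSG20}]
A fractional assignment $P$ is \emph{sd-efficient} if no other fractional assignment weakly dominates it. It is \emph{sd-envy-free} if $P_j\succeq^{sd}_jP_{j'}$ for all agents $j,j'$.
\end{definition}

We will use sd-envy-freeness through one consequence: if $U$ is an upper contour set of both $j$ and $j'$, then $P_j(U)=P_{j'}(U)$.

\begin{definition}[$k$-decomposability]
A fractional assignment is \emph{$k$-decomposable} if it is a convex combination of discrete assignments that use at most $k$ spare copies. It is \emph{decomposable} if it is $0$-decomposable.
\end{definition}

By \eqref{eq:supply}, such a lottery respects the original supplies on average. The spare copies only absorb its fluctuations.

\begin{definition}[required spare copies]
Let $\kappa(p,c)$ be the least $k$ such that every MTRA with $p$ types and supply $c$, with any number of agents and any preferences, has an sd-efficient, sd-envy-free and $k$-decomposable assignment. Define $\ksep(p,c)$ in the same way for separable preferences.
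\end{definition}

\section{Efficiency and Fairness for MTRAs with Additive Preferences}\label{sec:additive}

The impossibility theorem of Guo et al.\ uses agents whose ranking of one type depends on what they receive of another. No such dependence is needed.

\begin{theorem}\label{thm:additive}
For every $p\ge2$, there is a unit-supply MTRA with $p$ types and $15$ agents with additive preferences in which no sd-efficient and sd-envy-free assignment is decomposable.
\end{theorem}

\begin{proof}
Call agents $1,\dots,9$ the \emph{majority} and agents $10,\dots,15$ the \emph{minority}. For each of the types $1$ and $2$, split the agents into three \emph{teams} as follows. The starred member of a team is its \emph{link}.
\begin{center}
\begin{tabular}{|c|ccc|}\hline
Type & Team 1 & Team 2 & Team 3\\\hline
1 & $1,2,3,10^*,13$ & $4,5,6,11^*,14$ & $7,8,9,12^*,15$\\
2 & $1^*,4,7,10,11$ & $2^*,5,8,12,13$ & $3^*,6,9,14,15$\\\hline
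\end{tabular}
\end{center}
In each of these two types, every team owns one \emph{prize} and four \emph{plain} items. An agent's \emph{favorite} prize is that of her own team, except that the link of team $g$ favors the prize of team $g+1$, with indices modulo $3$. Thus every prize is the favorite of three majority agents and two minority agents.

A majority agent has utility $9$ for each prize of type~1 and $6$ for each prize of type~2. A minority agent has these two values exchanged. All other items have utility $0$. In types $1$ and $2$, we add a \emph{bonus} of $1$ for the agent's favorite prize and for the plain items of her own team. Finally, we perturb all item utilities by less than $1/(4p)$ to remove ties between bundles.

Before the perturbation, a bundle is worth between $15$ and $17$ if it has two prizes. It is worth between $9$ and $11$ if it has only a prize of the agent's preferred type, between $6$ and $8$ if it has only a prize of the other type, and at most $2$ if it has none. Suppose that $P$ is sd-efficient, sd-envy-free and decomposable.

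\medskip\noindent\textbf{Step 1: the probabilities of prizes.}
The bundles with two prizes form an upper contour set of all agents, so all agents receive two prizes with the same probability $z$. The same holds for the bundles with at least one prize. Within the majority, and within the minority, it also holds for the bundles with a prize of the preferred type. Hence all majority agents receive a prize of type $i$ with a common probability $u_i$, all minority agents do so with a common probability $v_i$, and $u_1+u_2=v_1+v_2$. Each type $i\in\{1,2\}$ has three prizes, so
\begin{equation}\label{eq:uv}
3u_i+2v_i=1,\qquad\text{and therefore}\qquad u_1+u_2=v_1+v_2=\tfrac25 .
\end{equation}

\noindent\textbf{Step 2: in types 1 and 2, agents receive only items with a bonus.}
Fix one of these types. Replace every prize that an agent receives by her favorite prize. By \eqref{eq:uv}, each prize is then still used exactly once. Also by \eqref{eq:uv}, the members of a team hold $5-1=4$ units of plain items in total, which is the amount that the team owns. So the amount of other teams' plain items held by its members equals the amount of its own plain items held by outsiders. We can therefore replace every plain item without a bonus by one with a bonus. Each replacement strictly improves a bundle, so by sd-efficiency none takes place.

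\medskip\noindent\textbf{Step 3: the links win together.}
Consider a discrete assignment with positive weight in a decomposition of $P$. It uses every item exactly once. Fix a type $i\in\{1,2\}$. By Step~2, the four plain items of a team go to four of its members, so exactly one member of each team receives a prize. If that member is the link of team $g$, then the prize of team $g$ can only go to the link of team $g-1$. Hence, if one link receives a prize of type $i$, all three do.

\medskip\noindent\textbf{Step 4: a contradiction.}
By \eqref{eq:uv}, $3u_2=1-2v_2\ge\frac15$. By Step~3, the decomposition contains a discrete assignment $A$ in which agents $1,2,3$ all receive prizes of type~2. They are teammates in type~1, so at most one of them has a prize of type~1 in $A$. Thus some majority agent has a positive share of a bundle whose only prize is of type~2.

Suppose that $v_1>0$. Then agents $10$ and $11$ sometimes receive prizes of type~1 together. They are teammates in type~2, so one of them has a positive share of a bundle whose only prize is of type~1. This agent and the majority agent above both gain by exchanging small shares of these two bundles, contrary to sd-efficiency.

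Therefore $v_1=0$, and so $z=0$. But in $A$, some member of the team $\{1,2,3,10,13\}$ has a prize of type~1. Since $v_1=0$, she is one of $1,2,3$, and she has two prizes. This gives $z>0$, a contradiction.
\end{proof}

\section{MTRAs with Indivisible Items and Spare Copies}\label{sec:upper}

We now realize an arbitrary fractional assignment with few spare copies. Items may have different supplies $s_o$ and different numbers $k_o\ge1$ of spare copies. Let $L_o=s_o+k_o$ and $K=\max_ok_o$.

\subsection{Algorithm for the Ticket Lottery}

The algorithm first converts the shares of each agent into $Q$ \emph{tickets}, each labeled with a bundle. Tickets are distinct objects even if their labels agree. A \emph{schedule} places the $Q$ tickets of each agent $j$ bijectively into her \emph{slots} $(j,1),\dots,(j,Q)$. The slots $(j,t)$ with $j\in N$ form \emph{round} $t$, which is a discrete assignment. Item $o$ is \emph{overloaded} in round $t$ if it appears on more than $L_o$ tickets of that round.

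Whatever the schedule, a uniformly random round gives each agent a uniformly random ticket of her own. We may therefore rearrange the schedule freely until nothing is overloaded, without affecting any agent's probabilities. Algorithm~\ref{alg:ticket} does so with a stack of tickets and slots that still have to be checked.

\begin{algorithm}[ht]
\caption{Ticket lottery}\label{alg:ticket}
\begin{algorithmic}[1]
\State \textbf{Input:} a fractional assignment $P$ with $z$ nonzero entries, and the numbers $k_o$.
\State $Q\gets25Kz$. Draw $\xi$ uniformly from $[0,1)$.
\State For each agent $j$, cut $[0,1)$ into half-open intervals of lengths $P_{j,\vx}$. For $r=0,\dots,Q-1$, give her a ticket labeled with the bundle whose interval contains $(\xi+r)/Q$.
\State Start from any schedule, and put all $nQ$ tickets on a stack.
\While{the stack is not empty}
\State Pop an entry. Let $\tau$ be that ticket, or the ticket now in that slot. Let $t$ be the round of $\tau$.
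\If{some item of $\tau$ is overloaded in round $t$} \Comment{a \emph{repair}}
\State Let $o$ be the first such item.
\State List the first $L_o$ other tickets of round $t$ that contain $o$, in order of their owners.
\State Choose a uniformly random set $W$ of $k_o$ tickets from the list.
\For{each ticket $\tau'\in W\cup\{\tau\}$, in order of its owner $j$}
\State Draw $t'$ uniformly from $\{1,\dots,Q\}$. Swap the tickets in $(j,t)$ and $(j,t')$.
\State Push the ticket $\tau'$ and the slot $(j,t)$.
\EndFor
\EndIf
\EndWhile
\State \Return a uniformly random round of the schedule.
\end{algorithmic}
\end{algorithm}

\subsection{Properties}

\begin{theorem}\label{thm:upper}
Suppose that $F(s_o,k_o)\ge6(K+1)p$ for every item $o$. For every fractional assignment $P$, Algorithm~\ref{alg:ticket} stops with probability one. It gives each item $o$ to at most $s_o+k_o$ agents, and it gives bundle $\vx$ to agent $j$ with probability exactly $P_{j,\vx}$. For rational $P$, its expected running time is polynomial in $K$ and in the encoding length of the list of nonzero entries of $P$.

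In particular, with supply $c$, every fractional assignment is $k$-decomposable if $F(c,k)\ge6(k+1)p$.
\end{theorem}

\begin{proof}
(1) (\textbf{exact probabilities})
The expected number of tickets of agent $j$ labeled $\vx$ is $QP_{j,\vx}$. The loop only permutes each agent's tickets. So if it stops with probability one for every $\xi$, then $j$ receives $\vx$ with probability $P_{j,\vx}$.

The number of these tickets is always at most $\lceil QP_{j,\vx}\rceil$. Hence the number $n_o$ of tickets containing item $o$ satisfies $n_o\le Qs_o+z\le Qs_o(1+\frac1{25K})$, and
\begin{equation}\label{eq:no}
n_o^{k_o}\le e^{1/25}(Qs_o)^{k_o}\le1.05\,(Qs_o)^{k_o}.
\end{equation}
From now on, fix the tickets, the initial schedule and the initial stack.

\medskip
(2) (\textbf{no overload})
Call a ticket \emph{settled} if neither it nor the slot that it occupies is on the stack. We claim that between iterations, each round has at most $L_o$ settled tickets containing $o$, for every $o$. Initially no ticket is settled. An iteration without a repair can settle only $\tau$, and then no item of $\tau$ is overloaded in its round. A repair pushes the popped entry again, and it leaves every ticket that it moves unsettled: the tickets in $W\cup\{\tau\}$ are pushed themselves, and those that replace them occupy pushed slots. This proves the claim. When the stack is empty, all tickets are settled, so nothing is overloaded.

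\medskip
(3) (\textbf{termination})
Consider a run with at least $r$ repairs, stopped just after the $r$-th. Its \emph{record} consists of the set of iterations that were repairs, together with the tuple $(\tau,t,o,W)$ of each repair.

The record and the last schedule determine all random choices in the run. Indeed, just after a repair, each $\tau'\in W\cup\{\tau\}$ sits in the round $t'$ that was drawn for it. We can read off these rounds, undo the swaps, and continue with the previous repair. Therefore a given record and a given last schedule occur together with probability at most the product, over the $r$ repairs, of the weights
\[
w_o=\binom{L_o}{k_o}^{-1}Q^{-(k_o+1)},
\]
where $o$ is the item of the repair.

We now sum this product over all records. Fix the set of iterations that are repairs. The tuples of the earlier repairs determine everything that has been pushed, and so they determine the entry popped at the next repair. If this entry is a ticket, there are $Q$ possibilities for $t$. If it is a slot, there are $Q$ possibilities for $\tau$. Then there are at most $p$ possibilities for $o$, and at most $\binom{n_o}{k_o}$ for $W$. Since $k_o!\binom{L_o}{k_o}=s_o^{k_o}F(s_o,k_o)$, inequality \eqref{eq:no} bounds the total weight of the possibilities for one repair by
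\[
Qp\max_o\binom{n_o}{k_o}w_o\le\max_o\frac{1.05\,p}{F(s_o,k_o)}\le\frac{1.05}{6(K+1)} .
\]
A repair pushes at most $2(K+1)$ entries, so there are at most $nQ+2(K+1)r$ iterations. The number of possible sets of repair iterations is thus at most
\[
\binom{nQ+2(K+1)r}{r}\le\bigl(2e(K+1)\bigr)^r\Bigl(1+\frac{nQ}{2(K+1)r}\Bigr)^r\le\bigl(2e(K+1)\bigr)^re^{nQ}.
\]
There are $(Q!)^n$ schedules, and $2e\cdot1.05/6<0.96$. Altogether,
\[
\Pr[\text{at least $r$ repairs occur}]\le(Q!)^ne^{nQ}\,0.96^{\,r}.
\]
The expected number of repairs is therefore $O(nQ\log Q)$. For rational $P$, we may draw $\xi$ uniformly from the multiples of $1/d$ in $[0,1)$, where $d$ is a common denominator of the entries. This does not change the distribution of the tickets, and the bound on the running time follows.
\end{proof}

To obtain an efficient and fair lottery, we apply the theorem to MPS. During the time interval $[0,1]$, every agent eats at unit rate her best bundle among those with no exhausted item, and $P_{j,\vx}$ is the time that $j$ spends on $\vx$. Each type has total supply $n$, so some bundle is available until time~$1$. The following fact is known~\cite{NPV16,WSG20,GSW20}. Appendix~\ref{app:mps} recalls a short proof that covers arbitrary supplies.

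\begin{proposition}\label{prop:mps}
The output of MPS is sd-efficient and sd-envy-free.
\end{proposition}

An agent changes bundles only when an item runs out. So MPS followed by Algorithm~\ref{alg:ticket} takes expected polynomial time, provided that agents can name their best available bundle.

\begin{remark}
The proof of Theorem~\ref{thm:upper} does not use the division into types. It needs only that a bundle is a set of at most $p$ distinct items, and that \eqref{eq:supply} holds with ``$\le$''. The theorem thus applies to the combinatorial assignment problems of~\cite{NPV16,NTV25} whenever no bundle contains two copies of an item. Note that it bounds the use of an item only from above.
\end{remark}

\section{Lower Bounds for Efficient and Fair Mechanisms}\label{sec:lower}

With several types, a profile can have many sd-efficient and sd-envy-free assignments, and some may be much easier to realize than the output of MPS. LexiPS is an example. In this section we construct profiles on which none of them is easy.

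\subsection{Profiles with a Common Order on Patterns}

Fix $p$, a supply $c$ and an integer $k\ge0$. Let $\ell=c+k+1$ and $d=\ell^2$, and let $B$ be a large multiple of $c$. There are $n=Bd$ agents. Each type has $n/c$ items of supply $c$, of which $B$ are \emph{prizes} and the rest are \emph{plain}. In each type, every agent has a \emph{favorite} prize, and every prize is the favorite of exactly $d$ agents. The favorites will be chosen later.

The \emph{pattern} of a bundle is the set $T\subseteq[p]$ of types in which it has a prize. Fix a linear order $\rhd$ on patterns. Every agent compares bundles with different patterns by $\rhd$. She compares bundles with the same pattern on the first type in which they differ. For this purpose, she ranks the items of each type with her favorite prize first, the other prizes next, and the plain items last. We call $\rhd$ \emph{monotone} if it ranks every pattern above its proper subsets. In that case the preferences are separable.

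For $q\in\mathbb R^p$, the \emph{cost} of a pattern is $q(T)=\sum_{i\in T}q_i$. We call $q$ \emph{generic} if all $2^p$ costs are distinct. Its \emph{frontier} is
\[
\Phi(q)=\{T\subseteq[p]:\ q(T')>q(T)\text{ for all }T'\rhd T\}.
\]

\begin{proposition}\label{prop:structure}
Let $P$ be sd-efficient and sd-envy-free for such a profile. Then:
\begin{enumerate}
\item[(1)] all agents have the same distribution $\pi$ of patterns, and each type belongs to a pattern drawn from $\pi$ with probability $c/d$;
\item[(2)] agents receive no prizes other than their favorites;
\item[(3)] the support of $\pi$ lies in $\Phi(q)$ for some generic $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For each $T$, the bundles with pattern $T$ or higher form an upper contour set of all agents. So the distribution of patterns is common. The prizes of a type have total supply $cB=(c/d)n$.

(2) Replace every prize that an agent receives by her favorite prize of that type. By (1), each prize is then used $d\cdot c/d=c$ times. The result is a fractional assignment that weakly dominates $P$, so it equals $P$.

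(3) Consider the vectors $\one_{T'}-\one_T$ with $\pi(T)>0$ and $T'\rhd T$. Suppose that
\[
\sum_{T,T'}\alpha_{T,T'}(\one_{T'}-\one_T)=0
\]
for nonnegative coefficients that are not all zero. Scale them so that $\sum_{T'}\alpha_{T,T'}\le\pi(T)$ for all $T$. For each $T$, let agent~1 take apart a share $\sum_{T'}\alpha_{T,T'}$ of her bundles with pattern $T$. By the displayed equation, in each type she releases exactly the amounts of prizes and of plain items that are needed to build a share $\alpha_{T,T'}$ of bundles with pattern $T'$, for all pairs $(T,T')$. She can build them by filling each coordinate independently, in proportion to the released prizes or plain items of that type. This moves probability to strictly better bundles and leaves her use of every item unchanged, contrary to sd-efficiency.

Thus $0$ is not in the convex hull of these finitely many vectors, and some $q$ has a positive inner product with all of them. A small perturbation makes $q$ generic.
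\end{proof}

\subsection{Tight Bounds}

If $\rhd$ is additive, a frontier can contain all patterns, and the types can be allocated independently. We will instead choose a monotone order whose frontiers are all small. Each agent is then confined to a few patterns, which leaves too little freedom to avoid collisions in all $p$ types at once.

\begin{theorem}\label{thm:lower}
Let $c\ge1$, $k\ge0$ and $\ell=c+k+1$.
\begin{enumerate}
\item[(I)] If $p\ge11\sqrt c\,\ell^2F(c,k+1)\ln(2p)$, then some MTRA with $p$ types, supply $c$ and separable preferences has no sd-efficient, sd-envy-free and $k$-decomposable assignment.
\item[(II)] If $p\ge6c^{3/2}F(c,k+1)\ln(e\ell^2)$, then in some MTRA with $p$ types and supply $c$, no lottery over discrete assignments that use at most $k$ spare copies even weakly dominates an sd-efficient and sd-envy-free assignment.
\end{enumerate}
\end{theorem}

\begin{proof}
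In each type, choose the favorites uniformly at random subject to each prize being the favorite of $d$ agents, independently across types. Call a list of patterns $(T_j)_{j\in N}$ \emph{heavy} if $\sum_j|T_j|\ge cBp$. Say that it \emph{fits} if no prize is given to more than $c+k$ agents when each agent $j$ takes her favorite prizes in the types of $T_j$. Let
\[
\gamma=\frac1{2e\sqrt c\,F(c,k+1)} .
\]
We use two claims, which are proved in Appendices~\ref{app:fit} and~\ref{app:order}.

\begin{claim}\label{cl:fit}
A fixed heavy list fits with probability at most $(n+1)^pe^{-\gamma pB}$.
\end{claim}

\begin{claim}\label{cl:order}
Generic vectors $q$ order the patterns by cost in at most $3^{p^2}$ ways. There is a monotone order $\rhd$ for which $|\Phi(q)|\le4p^2$ for every generic $q$.
\end{claim}

\noindent\textbf{(I) Separable preferences.}
Take $\rhd$ from Claim~\ref{cl:order}. At most $3^{p^2}(4p^2)^n$ lists have all their patterns in a single frontier. By Claim~\ref{cl:fit}, the probability that some heavy list of this kind fits is at most
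\[
3^{p^2}(Bd+1)^p\exp\bigl(B\,[\,2d\ln(2p)-\gamma p\,]\bigr).
\]
Since $4e<11$, the hypothesis gives $\gamma p>2d\ln(2p)$. So this probability is less than $1$ for large $B$. Fix such a $B$, and fix favorites for which no such list fits.

Suppose that $P$ is sd-efficient, sd-envy-free and $k$-decomposable. A decomposition of $P$ hands out $cBp$ prizes on average, so one of its discrete assignments has a heavy list of patterns. By Proposition~\ref{prop:structure}, these patterns lie in a single frontier, and every prize received is a favorite. The discrete assignment uses at most $k$ spare copies, so the list fits. This contradicts the choice of the favorites.

\medskip\noindent\textbf{(II) Unrestricted preferences.}
Let $\rhd$ rank $[p]$ first and $\emptyset$ second. Consider the lists in which exactly $cB$ agents have pattern $[p]$ and all others have pattern $\emptyset$. They are heavy, and their number is $\binom{Bd}{cB}\le(ed)^{cB}$. Since $2e<6$, the hypothesis gives $\gamma p>c\ln(ed)$. By Claim~\ref{cl:fit}, for large $B$ we can fix favorites for which none of these lists fits.

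Let $P$ be sd-efficient and sd-envy-free, and take $\pi$ and $q$ from Proposition~\ref{prop:structure}. Suppose that patterns other than $[p]$ and $\emptyset$ have positive probability under $\pi$, and condition on them. By Proposition~\ref{prop:structure}(1), all types then appear with the same probability $\theta\in[0,1]$, so the conditional mean cost is $\theta q([p])$. But each of these patterns lies in $\Phi(q)$, so it costs less than $\min\{q([p]),0\}\le\theta q([p])$. This is impossible.

Hence $\pi([p])=c/d$. By Proposition~\ref{prop:structure}(2), every agent receives her best bundle, which consists of her $p$ favorites, with probability $c/d$. A lottery that weakly dominates $P$ therefore has an outcome in which at least $cB$ agents receive their best bundles. Any $cB$ of them give a list that does not fit, so this outcome uses more than $k$ spare copies.
\end{proof}

Part (II) applies even to lotteries that exceed the original supplies on average. We can now answer the question from the introduction.

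\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(I)] Let $\lambda(p)$ be the largest integer with $\lambda(p)!\le p$. For all sufficiently large $p$,
\[
|\kappa(p,1)-\lambda(p)|\le2\qquad\text{and}\qquad\lambda(p)-5\le\ksep(p,1)\le\lambda(p)+2 .
\]
\item[(II)] Let $p\to\infty$ and $c=p^{o(1)}$, and let $k^*$ be the least integer with $F(c,k^*)\ge p$. Then both $\kappa(p,c)$ and $\ksep(p,c)$ equal $(1+o(1))k^*$. If also $c/\ln p\to\infty$, then both equal $(1+o(1))\sqrt{2c\ln p}$.
\end{enumerate}
The upper bounds are attained by MPS followed by Algorithm~\ref{alg:ticket}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper} and Proposition~\ref{prop:mps}, $\ksep(p,c)\le\kappa(p,c)\le k$ whenever $F(c,k)\ge6(k+1)p$.

(I) Write $\lambda=\lambda(p)$. For $c=1$, the condition above reads $k!\ge6p$. It holds for $k=\lambda+2$ once $\lambda\ge4$, because $(\lambda+1)!>p$.

In Theorem~\ref{thm:lower} we have $\ell=k+2$ and $F(1,k+1)=\ell!$. For $k=\lambda-3$, we get $p/\ell!\ge\lambda\ge6\ln(e\ell^2)$ when $p$ is large. So $\kappa(p,1)\ge\lambda-2$. For $k=\lambda-6$, we get $p/\ell!\ge\ell^4\ge11\ell^2\ln(2p)$ when $p$ is large, because $\ln(2p)=O(\lambda\ln\lambda)$. So $\ksep(p,1)\ge\lambda-5$.

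(II) Since $F(c,k)\le(k+1)!$, we have $k^*\to\infty$. The factors of $F$ with $t\ge c$ are at least $2$, so $k^*\le c+\log_2p=p^{o(1)}$. The factors increase with $t$, so $\frac1k\ln F(c,k)$ increases with $k$.

Fix $\varepsilon\in(0,1)$. For $k=\lceil(1+\varepsilon)k^*\rceil$, we obtain $F(c,k)\ge p^{1+\varepsilon}\ge6(k+1)p$ when $p$ is large. For $k+1=\lfloor(1-\varepsilon)(k^*-1)\rfloor$, we obtain $F(c,k+1)\le p^{1-\varepsilon}$, so Theorem~\ref{thm:lower}(I) applies when $p$ is large. This proves the first statement.

If $c/\ln p\to\infty$ and $k$ is of order $\sqrt{c\ln p}$, then $k=o(c)$ and $\ln F(c,k)=(1+o(1))k^2/(2c)$. Hence $k^*=(1+o(1))\sqrt{2c\ln p}$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

For every $p\ge2$, sd-efficiency and sd-envy-freeness can force the use of spare copies as soon as additive preferences are allowed. With unit supply, the worst-case number needed is $\lambda(p)+O(1)$, for separable and for unrestricted preferences alike. MPS achieves this bound, so no sd-efficient and sd-envy-free mechanism can save more than a constant number of copies over it in the worst case.

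Two gaps remain. For additive preferences and unit supply, we know only that the answer lies between $1$ and $\lambda(p)+2$ for large $p$. The argument of Theorem~\ref{thm:additive} needs exact feasibility, and that of Theorem~\ref{thm:lower} needs an order that is far from additive, so a constant may suffice. Our bounds are also not tight for very large supplies. There the problem resembles the discrepancy problem of Beck and Fiala~\cite{BF81}, and it would be interesting to know whether efficient and fair assignments are as hard to realize as arbitrary ones.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:mps}}\label{app:mps}

Let $U$ be an upper contour set of agent $j$, and let $t$ be the time at which the last bundle of $U$ becomes unavailable. Agent $j$ eats from $U$ until time $t$, and nobody eats from $U$ afterwards. Hence $P_j(U)=t\ge P_{j'}(U)$ for every $j'$, which is sd-envy-freeness.

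Divide time into phases $1,2,\dots$, each ending when some item runs out. Give price $(p+1)^{-r}$ to the items that run out at the end of phase $r$. A bundle that an agent eats in phase $r$ costs at most $p(p+1)^{-r}$. Any bundle that she prefers to it contains an item that ran out earlier, and so it costs at least $(p+1)^{-r+1}$, which is more. A fractional assignment $P'\ne P$ that weakly dominates $P$ would thus have a larger total cost. By \eqref{eq:supply}, all fractional assignments have the same total cost. \qed

\subsection{Proof of Claim~\ref{cl:fit} in Theorem~\ref{thm:lower}}\label{app:fit}

Let $A_i=\{j:i\in T_j\}$ and $a_i=|A_i|/B$. As the list is heavy, the mean of $a_1,\dots,a_p$ is at least $c$. If some $a_i$ exceeds $c+k$, the list cannot fit. So assume that $a_i\le\ell-1$ for all $i$, and put
\[
g(a)=\Pr[\Bin(d,a/d)\ge\ell].
\]

Fix a type $i$. By symmetry, we may regard the $B$ groups of $d$ agents with a common favorite as fixed, and $A_i$ as a uniformly random set of its size. Let $A$ contain each agent independently with probability $a_i/d$. Then $A$ meets every group in fewer than $\ell$ agents with probability $(1-g(a_i))^B$. The size of $A$ is binomial with integer mean $|A_i|$. So $|A_i|$ is its most likely value and has probability at least $1/(n+1)$. Conditioning on this value, we see that no prize of type $i$ is given to $\ell$ or more agents with probability at most $(n+1)e^{-Bg(a_i)}$.

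The derivative of $g$ is a positive multiple of $(a/d)^{\ell-1}(1-a/d)^{d-\ell}$, which increases while $a/d\le(\ell-1)/(d-1)$. So $g$ is increasing and convex on $[0,\ell-1]$, and Jensen's inequality gives $\sum_ig(a_i)\ge p\,g(c)$. The types are independent, so the list fits with probability at most $(n+1)^pe^{-pBg(c)}$.

It remains to show that $g(c)\ge\gamma$. Since $d=\ell^2$, we have $\prod_{t<\ell}(1-t/d)\ge1-\ell(\ell-1)/(2d)\ge\frac12$. Also $(1-c/d)^{d-\ell}\ge(1-c/d)^{d-c}\ge e^{-c}$, and $c!\le e\sqrt c\,(c/e)^c$. Therefore
\[
g(c)\ge\binom d\ell\Bigl(\frac cd\Bigr)^\ell\Bigl(1-\frac cd\Bigr)^{d-\ell}
\ge\frac{e^{-c}c^\ell}{2\,\ell!}
=\frac{e^{-c}c^c}{2\,c!\,F(c,k+1)}\ge\gamma ,
\]
as required. \qed

\subsection{Proof of Claim~\ref{cl:order} in Theorem~\ref{thm:lower}}\label{app:order}

The order of the costs depends only on the region that contains $q$ in the arrangement of the hyperplanes with normals in $\{-1,0,1\}^p\setminus\{0\}$. There are $h<3^p$ such hyperplanes, and so at most $\sum_{r\le p}\binom hr\le(h+1)^p\le3^{p^2}$ regions.

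Let $\rhd$ rank larger patterns above smaller ones, and rank the patterns of each size in an independent, uniformly random order. This order is monotone. Fix a generic $q$, and list the $m$ patterns of one size by increasing cost. Call a pattern a \emph{record} if $\rhd$ ranks it above all earlier patterns in its list. Every member of $\Phi(q)$ is a record.

In a uniformly random order, the relative ranks of successive entries among their predecessors are independent and uniform. So the $t$-th pattern is a record with probability $1/t$, independently over $t$. The number $X$ of records in the list thus satisfies
\[
\mathbb E\,2^X=\prod_{t=1}^m\Bigl(1+\frac1t\Bigr)=m+1\le2^p .
\]
The $p+1$ sizes are independent, so $\mathbb E\,2^{|\Phi(q)|}\le2^{p(p+1)}\le2^{2p^2}$. By Markov's inequality, $|\Phi(q)|>4p^2$ has probability at most $4^{-p^2}$. A union bound over the at most $3^{p^2}$ regions shows that some choice of $\rhd$ works for all generic $q$. \qed

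\end{document}
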